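# Global convergence and oracle complexity of subgradient methods for paraconvex optimization under Hölderian error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahimi, Ghaderi, Moreau and Ahookhosh proved that projected subgradient methods minimize a $\nu$-paraconvex function with a Hölderian error bound of order $\delta$, provided that $\delta>1/(1+\nu)$ and the starting point lies in an explicit tube around the solution set. Their rate is sublinear unless $\delta=1$. We remove both hypotheses and determine what this costs. With random restarts, the Scaled Polyak method converges to a global minimizer from every starting point and for every $\delta\in(0,1]$. A variant that stores its subgradient cuts converges linearly whenever $\delta\ge1/(1+\nu)$. For smaller $\delta$, linear convergence is impossible, and in fixed dimension we find the optimal rate up to one logarithm. We also show that, up to its boundary, the tube is the largest one from which the problem can be solved with polynomially many oracle calls in the dimension. Far enough outside it, we find the exact exponential growth of the complexity.

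**Keywords:** Paraconvex functions, Projected subgradient methods, Hölderian error bound, Global convergence, Linear convergence, Oracle complexity.

**Mathematics Subject Classification:** 90C26, 90C60, 49J52.

## 1 Introduction

We study the problem
$$\min_{x\in X}f(x),\tag{1.1}$$
where $X\subseteq\mathbb R^n$ is closed and convex, the solution set $\mathcal X^*$ is nonempty, and $f^*$ is the optimal value. The objective is $\nu$-paraconvex in the sense of Rolewicz [20], with $\nu\in(0,1]$ and constant $\rho>0$:
$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\rho\min\{\lambda,1-\lambda\}\|x-y\|^{1+\nu},\qquad\lambda\in[0,1].\tag{1.2}$$
The case $\nu=1$ is weak convexity. We also assume a Hölderian error bound (HEB) of order $\delta\in(0,1]$ with constant $\mu>0$:
$$\mu\operatorname{dist}^{1/\delta}(x;\mathcal X^*)\le f(x)-f^*,\qquad x\in X.\tag{1.3}$$

Rahimi, Ghaderi, Moreau and Ahookhosh [18] analyzed projected subgradient methods (PSMs) in this setting. They extended the results of Davis et al. [4] for sharp weakly convex functions and of Johnstone and Moulin [8] for convex functions. Their theorems require
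$$\delta>\frac1{1+\nu}\qquad\text{and}\qquad\operatorname{dist}(x_0;\mathcal X^*)<R:=\Big(\frac\mu\rho\Big)^{\frac{\delta}{\delta(1+\nu)-1}}.\tag{1.4}$$
Under (1.4), the PSM with a suitably Scaled Polyak step-size reaches distance $\epsilon$ from $\mathcal X^*$ in $O(\epsilon^{-2(1-\delta)/\delta})$ steps if $\delta<1$, and in $O(\log(1/\epsilon))$ steps if $\delta=1$ [18, Section 4.3].

The later work known to us does not cover the failure of (1.4). The extension to relatively weakly convex functions [17] again starts in a tube. Liao and Zheng [12] allow weak convexity with quadratic growth when the growth constant dominates the weak convexity constant. The adaptive methods of [7, 23] require convexity. The bounds in [3, 6, 11] concern stationarity rather than global optimality. In global optimization, rates governed by a growth exponent are known for functions that are smooth, at least at a minimizer [14, 22]. Paraconvex functions need not have this property.

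### 1.1 Contribution

Let $D\ge\operatorname{dist}(x_0;\mathcal X^*)$. We call $x\in X$ an *$\epsilon$-solution* if $f(x)-f^*\le\mu\epsilon^{1/\delta}$. By (1.3), such a point is within $\epsilon$ of $\mathcal X^*$. Our bounds are expressed through
$$\gamma(r):=\frac\rho\mu\,r^{1+\nu-1/\delta},\qquad\bar\gamma:=\max\{\gamma(\epsilon),\gamma(D)\}.$$
When $\delta>1/(1+\nu)$, the condition $D<R$ is equivalent to $\bar\gamma<1$.

**(i) Global convergence for every order.** A restarted Scaled Polyak method converges almost surely to a global minimizer, with neither condition in (1.4). For a fixed accuracy, it needs $O(n^{7/2}\max\{1,\bar\gamma\}^{n/(1+\nu)})$ oracle calls in expectation. Under (1.4), it has the dimension-free rates of [18] (Theorem 4.3).

**(ii) Linear convergence exactly when $\delta\ge1/(1+\nu)$.** In fixed dimension, the oracle complexity is as follows (Theorem 4.6 and Corollary 5.2).

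| Order | [18], inside the tube | This paper, from any starting point |
|---|---|---|
| $\frac1{1+\nu}<\delta<1$ | $O(\epsilon^{-2(1-\delta)/\delta})$ | $30n\log(1/\epsilon)+O(1)$ |
| $\delta=\frac1{1+\nu}$ | not covered | $O(\log(1/\epsilon))$ |
| $\delta<\frac1{1+\nu}$ | not covered | $O\big(\epsilon^{-n(\frac1{\delta(1+\nu)}-1)}\log(1/\epsilon)\big)$, optimal up to the logarithm |

**(iii) Lower bounds in high dimension.** If $\bar\gamma>1$, every randomized method needs exponentially many calls in $n$. The factor $\bar\gamma^{n/(1+\nu)}$ in (i) is optimal up to a polynomial in $n$ once $\bar\gamma>(5/\nu)^{1+\nu}$. If $\nu=1$ and $\delta\le1/2$, it is optimal for every $\bar\gamma>1$ (Corollary 5.2).

Several ingredients are classical. Restarting a local method from a random perturbation of the current point is basin hopping [21]. Cuts through a barycenter go back to Levin [10] and Newman [16], and Gaussian-weighted barycenters appear in [1]. Lower bounds by hidden wells follow Nemirovski and Yudin [15]. The exponent in the last row of the table corresponds to the near-optimality dimension computed by Munos [14] under an upper growth bound, which we do not assume.

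### 1.2 Organization

Section 2 fixes the assumptions and recalls two known facts. Section 3 constructs paraconvex functions whose minimizers are hard to locate. Section 4 contains the algorithms and their convergence rates. Section 5 derives the complexity of (1.1), and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

We write $p:=1/\delta$, $q:=1+\nu$, $d(x):=\operatorname{dist}(x;\mathcal X^*)$, and $t_+:=\max\{t,0\}$. The closed ball with center $x$ and radius $r$ is $\mathbb B(x;r)$. The volume of the unit ball is $\omega_n$, and $\partial f$ is the Clarke subdifferential. We set
$$\Gamma(r):=\max\{1,\gamma(r)\}^{n/q},\qquad\bar\Gamma:=\max\{1,\bar\gamma\}^{n/q},\qquad\theta_n:=20n\log(n+1).$$
Throughout, $0<\epsilon<D$. Since $\gamma$ is monotone, $\gamma(r)\le\bar\gamma$ for $r\in[\epsilon,D]$.

We assume that $X$ is not a singleton, and $\operatorname{vol}$ denotes Lebesgue measure on its affine hull $\operatorname{aff}X$. Let $C\subseteq\operatorname{aff}X$ be convex, $a\in C$, and $0<\kappa\le b$. Contracting toward $a$ gives
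$$\operatorname{vol}(C\cap\mathbb B(a;b))\le(b/\kappa)^n\operatorname{vol}(C\cap\mathbb B(a;\kappa)).\tag{2.1}$$

### 2.2 Assumptions and known facts

**Assumption I.**

1. The set $X$ is closed and convex, and $\mathcal X^*\neq\emptyset$.
2. Inequality (1.2) holds on an open convex set $X'\supseteq X$.
3. The HEB (1.3) holds for some $\delta\in(0,1]$.
4. The starting point $x_0\in X$ satisfies $d(x_0)\le D$. Moreover, $\|\zeta\|\le L$ whenever $x\in X$, $d(x)\le3D$, and $\zeta\in\partial f(x)$.

Item 4 does not restrict $x_0$, since $D=((f(x_0)-f^*)/\mu)^\delta$ is admissible for every nonoptimal $x_0$. A finite $L$ always exists when $\mathcal X^*$ is bounded. As in [18], we put $\tau:=\mu/L$. An *oracle call* at $x$ returns $f(x)$ and an arbitrary $\zeta\in\partial f(x)$.

**Fact 2.1** ([18, Theorems 3.8 and 3.10]). *The function $f$ is locally Lipschitz on $X'$, and $f(y)\ge f(x)+\langle\zeta,y-x\rangle-\rho\|y-x\|^q$ for all $x,y\in X'$ and $\zeta\in\partial f(x)$.*

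In particular, for $x\in X$, $\zeta\in\partial f(x)$, and $x^*\in\mathcal X^*$,
$$\langle\zeta,x-x^*\rangle\ge f(x)-f^*-\rho\|x-x^*\|^q.\tag{2.2}$$

**Fact 2.2** (Grünbaum's inequality [5, 13]). *For a log-concave probability density on a Euclidean space, every closed half-space containing the barycenter has probability at least $1/\mathrm e$.*

## 3 Paraconvex functions with hidden minimizers

Let $\mathcal F_n$ be the class of functions that satisfy Assumption I with $X=\mathbb R^n$, $x_0=0$, $f^*=0$, and fixed constants $\nu,\rho,\delta,\mu,D,L$. In Sections 3 and 5 we assume that
$$L\ge p\mu(5D)^{p-1}+2\rho(4D)^\nu.\tag{3.1}$$

### 3.1 Ridge functions

Inequality (1.2) is preserved, with the same $\rho$, by adding a convex function and by taking finite-valued suprema. We apply these operations to the following building block.

**Lemma 3.1.** *If $\|w\|\le1$ and $c\in\mathbb R$, then $x\mapsto-\rho(\langle w,x\rangle+c)_+^q$ satisfies (1.2) on $\mathbb R^n$.*

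*Proof.* The function $\varphi(t)=t_+^q$ is convex, and $|\varphi'(a)-\varphi'(b)|\le q|a-b|^\nu$. The tangent inequality at $b$ gives
$$\lambda\varphi(a)+(1-\lambda)\varphi(b)-\varphi(\lambda a+(1-\lambda)b)\le\lambda\big[\varphi(a)-\varphi(b)-\varphi'(b)(a-b)\big]\le\lambda|a-b|^q.$$
Exchanging $a$ and $b$ gives the same bound with $1-\lambda$ in place of $\lambda$. ∎

### 3.2 One hidden minimizer

**Proposition 3.2 (Hiding a minimizer when $\gamma(r)>1$).** *Let $n\ge2$, $r\le D$, and $\gamma(r)>1$. There are a fixed convex function $f_0\ge\mu r^p$ and a random function $f\in\mathcal F_n$ such that, for every $x$,*
$$\Pr\big(f=f_0\text{ on a neighborhood of }x\big)\ge1-\gamma(r)^{-(n-1)/(3p+q)}.$$

*Proof.* Define $c\in(0,1)$ by $(1-c^2)^{(3p+q)/2}=1/\gamma(r)$, and let
$$h(t):=\mu(r^2+2crt+t^2)^{p/2}.$$
The function $h$ is convex, and $h(t)\le h(t')$ whenever $|t|\le t'$. Since $h(0)=\mu r^p<\rho r^q$, we can fix $t_0\in(0,r)$ with $h(t_0)\le\rho(r-t_0)^q$. Put $f_0(x):=h(\max\{\|x\|,t_0\})$.

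Let $v$ be uniform on the unit sphere. For a unit vector $w$ with $|\langle w,v\rangle|\le c$, let $w'$ be the unit vector in the direction of $v-\langle w,v\rangle w$. Taking the supremum over all such $w$, define
$$g(x):=\sup_w\big\{h(\langle w,x\rangle)-\rho\langle w',x\rangle_+^q\big\},$$
$$f(x):=\max\big\{g(x),\ h(t_0)-\rho(\langle v,x\rangle-t_0)_+^q,\ \mu\|x-rv\|^p\big\}.$$
By Lemma 3.1, $f$ satisfies (1.2). The subgradient bound follows from (3.1) and $|h'(t)|\le p\mu(r+|t|)^{p-1}$.

We next evaluate $f$ at $rv$. For each admissible $w$, we have $h(r\langle w,v\rangle)\le\mu r^p(1+3c^2)^{p/2}$, whereas
$$\rho\langle w',rv\rangle^q\ge\rho r^q(1-c^2)^{q/2}=\mu r^p(1-c^2)^{-3p/2}\ge\mu r^p(1+3c^2)^{p/2}.$$
Hence $g(rv)\le0$, and the choice of $t_0$ gives $f(rv)=0$. Since $f(x)\ge\mu\|x-rv\|^p$, it follows that $\mathcal X^*=\{rv\}$ and $f\in\mathcal F_n$.

Consider the open set
$$\mathcal O:=\{x:\|x\|<ct_0\}\cup\{x:|\langle v,x\rangle|<c\|x\|\}.$$
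On $\mathcal O$, all three terms defining $f$ are at most $f_0$. The second term equals $f_0$ when $\|x\|\le t_0$. For $x\in\mathcal O$ with $\|x\|>t_0$, the choice $w=x/\|x\|$ gives $g(x)=f_0(x)$. Thus $f=f_0$ on $\mathcal O$.

Finally, $0\in\mathcal O$, and for $x\ne0$,
$$\Pr(x\notin\mathcal O)\le\frac{\int_c^1(1-t^2)^{(n-3)/2}\,dt}{\int_0^1(1-u^2)^{(n-3)/2}\,du}\le(1-c^2)^{(n-1)/2}=\gamma(r)^{-(n-1)/(3p+q)}.$$
The second inequality follows from the substitution $1-t^2=(1-c^2)(1-u^2)$, for which $t\ge u$. ∎

### 3.3 Many hidden minimizers

To obtain the exact exponent, we spread the minimizers over an economical covering of $\mathbb R^n$. The next lemma adapts the random covering argument of Rogers [19] so that the centers are also separated. Butler [2] obtained related statements for lattices.

**Lemma 3.3 (Separated coverings).** *Let $r,a>0$ satisfy $(r/a)^n\ge5\theta_n$. There is a random set $Z\subseteq\mathbb R^n$ whose points are at mutual distance at least $a$, such that $\operatorname{dist}(\cdot;Z)\le r$ everywhere and*
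$$\Pr\big(\operatorname{dist}(x;Z)\le b\big)\le\theta_n(b/r)^n\qquad\text{for all }x\in\mathbb R^n,\ b>0.\tag{3.2}$$

*Proof.* We work on the torus $\mathbb R^n/(4r\mathbb Z^n)$, whose volume we call $V$. Set
$$r':=\frac{nr}{n+1},\qquad v:=\omega_n(r')^n,\qquad I:=\Big\lceil\frac{(2n\log(n+1)+2)V}v\Big\rceil,\qquad\Theta:=\frac{Iv}V.$$
Then $\Theta\le6.4\,n\log(n+1)$, so $M:=(r'/a)^n\ge5\theta_n/\mathrm e\ge5\Theta$. Draw independent uniform points $w_1,\dots,w_I$. Retain $w_i$ if it is at distance at least $a$ from all points retained before it.

Fix a point $u$, and let $Y_i\in[0,1]$ be the fraction of $\mathbb B(w_i;a)$ that lies in $\mathbb B(u;r')$. Since $\mathbb EY_i=v/V$, we have $\mathbb E\exp(\sum_iY_i)\le\mathrm e^{2\Theta}$. Therefore
$$\Pr\Big(\sum_iY_i>M/2\Big)\le\mathrm e^{2\Theta-M/2}\le\mathrm e^{-\Theta/2}.$$
While $\sum_{l<i}Y_l\le M/2$, the earlier points block at most half of $\mathbb B(u;r')$. In that case $w_i$ lands in this ball and is retained with conditional probability at least $v/(2V)$. Consequently, $\mathbb B(u;r')$ contains no retained point with probability at most
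$$\mathrm e^{-\Theta/2}+\big(1-v/(2V)\big)^I\le2\mathrm e^{-\Theta/2}\le(n+1)^{-n}.$$
We may thus fix an outcome for which the set $U$ of such points $u$ has volume at most $V(n+1)^{-n}$.

Now add points one at a time, each farther than $r$ from all current points, for as long as possible. The balls of radius $r/(n+1)$ around the added points are disjoint and lie in $U$. Hence at most $V/(\omega_nr^n)$ points are added. The total number of points is at most $(\mathrm e\Theta+1)V/(\omega_nr^n)\le\theta_nV/(\omega_nr^n)$.

Let $Z$ be the periodic lift of this set, shifted by a uniform point of the torus. A union bound gives (3.2). ∎

**Proposition 3.4 (Periodic wells).** *Let $r\le D$, $\gamma(r)>1$, and $s:=r\gamma(r)^{-1/q}$. Assume one of the following conditions:*

*(H1) $\Gamma(r)\ge5\theta_n(5/\nu)^n$;*

*(H2) $\nu=1$ and $\delta\le1/2$;*

*(H3) $\nu=1$, $\delta>1/2$, and $(r/(2R))^n\ge5\theta_n$.*

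*Then there is a random function $f\in\mathcal F_n$ whose solution set $Z$ satisfies (3.2), and such that $f(x)=\mu r^p$ whenever $\operatorname{dist}(x;Z)\ge s$.*

*Proof.* Put $H:=\mu r^p=\rho s^q$ and $d_Z:=\operatorname{dist}(\cdot;Z)$, where $Z$ comes from Lemma 3.3.

*Case (H1).* Take $a=5s/\nu$ in the lemma. Define $W_z(x):=\rho(s-\|x-z\|)_+^q$, $W:=\max_{z\in Z}W_z$, and $f:=H-W$. This function is $q\rho s^\nu$-Lipschitz and vanishes on $Z$. It is a concave function of $d_Z$ on $[0,s]$ and equals $H$ beyond $s$. Since $d_Z\le r$, we get $f\ge Hd_Z/r\ge\mu d_Z^p$.

It remains to prove (1.2). For $\lambda\le1/2$ and $u:=\|x-y\|$, we must show that
$$\lambda W(x)+(1-\lambda)W(y)-W(\lambda x+(1-\lambda)y)\le\rho\lambda u^q.\tag{3.3}$$
Each $-W_z=\sup_{\|w\|\le1}-\rho(s-\langle w,\cdot-z\rangle)_+^q$ satisfies (1.2) by Lemma 3.1. As $W\ge W_z$, inequality (3.3) holds if a single $W_z$ agrees with $W$ at both $x$ and $y$.

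Otherwise, $x$ and $y$ lie in different wells, so $u\ge5s/\nu-2s\ge3s/\nu$. Write $W(y)=\rho b^q$ with $0<b\le s$. Then
$$W(\lambda x+(1-\lambda)y)\ge\rho(b-\lambda u)_+^q\ge\rho(b^q-qb^\nu\lambda u).$$
The left side of (3.3) is thus at most $\rho\lambda(s^q-b^q+qb^\nu u)$. This expression increases in $b$ on $(0,s]$, because $\nu u\ge s$. It is therefore at most $\rho\lambda qs^\nu u$. Finally, $u^\nu\ge3^\nu s^\nu\ge qs^\nu$, which proves (3.3).

*Cases (H2) and (H3).* Take any admissible $a$ under (H2), and $a=2R$ under (H3). We use a sup-convolution in the manner of Lasry and Lions [9]:
$$f(x):=\rho\sup_y\big\{\min\{s,d_Z(y)\}^2-\|x-y\|^2\big\}.$$
As a supremum of concave quadratics, $f$ satisfies (1.2). It vanishes on $Z$ and obeys $\rho\min\{s,d_Z\}^2\le f\le H$. The supremum is attained within distance $s$ of $x$, so $f$ is $2\rho s$-Lipschitz.

Under (H2), $p\ge2$, and hence $f\ge H(d_Z/r)^2\ge\mu d_Z^p$.

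Under (H3), $R\le s$ and $\rho R^{2-p}=\mu$. If $d_Z(x)\ge R$, then $f(x)\ge\min\{H,\rho d_Z(x)^2\}\ge\mu d_Z(x)^p$. If $0<d_Z(x)<R$, let $z\in Z$ be nearest to $x$. Choose $y$ on the ray from $z$ through $x$ with $\|y-z\|=R$. The separation of $Z$ gives $d_Z(y)=R$, and so
$$f(x)\ge\rho\big(R^2-(R-d_Z(x))^2\big)\ge\rho Rd_Z(x)\ge\mu d_Z(x)^p.$$

In all cases, $\mathcal X^*=Z$, the HEB holds, and $d(0)\le r\le D$. Also, $q\rho s^\nu\le L$ by (3.1). ∎

## 4 Subgradient algorithms without a tube

Assumption I holds throughout this section. As in the Scaled Polyak theorem of [18], the value $f^*$ is known; see, however, Remark 4.5. We write $N_\epsilon$ for the number of oracle calls made before an algorithm produces its first outer iterate $z_J$ with radius $r_J\le\epsilon$.

### 4.1 PSM with random restarts

Suppose that $d(z)\le r$. By (2.2), subgradients remain informative at the level $\mu r^p$ as long as the iterates stay within about $(\mu r^p/\rho)^{1/q}$ of a minimizer. We reach such a ball by a random jump and then run a local routine that stays near it.

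**Algorithm 1 (Restarted PSM).** Set $z_0=x_0$ and $r_0=D$. For $j=0,1,\dots$:

1. Compute
$$\Delta_j=\mu r_j^p,\quad\beta_j=\min\Big\{\gamma(r_j),\frac n{n+1}\Big\},\quad s_j=\Big(\frac{\beta_j\Delta_j}\rho\Big)^{1/q},\quad\ell_j=\frac{1+\beta_j}2\Delta_j,\quad r_{j+1}=\Big(\frac{\ell_j}\mu\Big)^\delta.$$
2. Draw $u$ uniformly from $\mathbb B\big(0;(r_j^2-s_j^2)^{1/2}\big)$. Run a local routine from $y=\operatorname{proj}_X(z_j+u)$ for at most $T_j$ calls.
3. As soon as a queried point $x$ satisfies $f(x)-f^*\le\ell_j$ and $\|x-z_j\|\le3r_j$, set $z_{j+1}=x$. If the routine ends without such a point, repeat Step 2.

We have $s_j\le r_j$, with equality when $\gamma(r_j)\le n/(n+1)$. In that case Step 2 makes no jump. We consider two local routines and drop the index $j$ to describe them. In both, $\zeta_k\in\partial f(y_k)$.

**Routine (P): Scaled Polyak steps.** Set $y_0=y$ and $\sigma=(1+\beta)/(1-\beta)$. Stop if $\zeta_k=0$, and otherwise iterate
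$$y_{k+1}=\operatorname{proj}_X\Big(y_k-\alpha_k\frac{\zeta_k}{\|\zeta_k\|}\Big),\qquad\alpha_k=\frac{f(y_k)-f^*}{\sigma\|\zeta_k\|},\qquad T=1+\Big\lfloor\frac{4L^2s^2}{(1-\beta)^2\Delta^2}\Big\rfloor.$$

**Routine (C): Gaussian barycenters.** Set $\eta=(1-\beta)s/12$, $\phi(w)=\exp(-n\|w-y\|^2/(2\eta^2))$, and $K_0=X\cap\mathbb B(y;2s)$. Let $y_k$ be the barycenter of $K_k$ for the measure $\phi\,d\mathrm{vol}$, and put
$$K_{k+1}=\{w\in K_k:\langle\zeta_k,w-y_k\rangle\le0\},\qquad T=\Big\lceil\frac{270n}{(1-\beta)^2}+3n\log\Big(1+\frac{Ls}\Delta\Big)\Big\rceil.$$

The Gaussian weight keeps the queries within $s+\eta$ of the minimizer. A bound of $2s$ would cost a factor $2^n$ in the number of restarts.

**Lemma 4.1 (Probability of a good jump).** *Let $0<s<r$, $t=(r^2-s^2)^{1/2}$, and $\|a\|\le r$. If $u$ is uniform on $\mathbb B(0;t)$, then*
$$\Pr(\|u-a\|\le s)\ge\frac{(s/r)^n}{4\sqrt n}.$$

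*Proof.* The volume of $\mathbb B(0;t)\cap\mathbb B(a;s)$ is an even log-concave function of $a$, so we may take $\|a\|=r$. The intersection then contains a double cone with base radius $ts/r$ and total height
$$t+s-r=\frac{2ts}{t+s+r}\ge\frac{2ts}{(1+\sqrt2)r}.$$
Dividing the volume of this double cone by $\omega_nt^n$ gives at least
$$\frac{2}{1+\sqrt2}\cdot\frac{\omega_{n-1}}{n\omega_n}\Big(\frac sr\Big)^n.$$
The claim follows from $\omega_n/\omega_{n-1}=\int_{-\pi/2}^{\pi/2}\cos^n\!x\,dx\le\sqrt{2\pi/n}$. ∎

**Lemma 4.2 (Success of a local routine).** *Suppose that $\|y-x^*\|\le s$ for some $x^*\in\mathcal X^*$. Within its $T$ calls, each routine queries a point $y_k$ with $f(y_k)-f^*\le\ell$ and $\|y_k-x^*\|\le2s$.*

*Proof.* For each routine, we show that the iterates remain within $2s$ of $x^*$ up to the first index with $f(y_k)-f^*\le\ell$. We then show that this index is smaller than $T$.

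*Routine (P).* Suppose that $\|y_k-x^*\|\le s$ and $f(y_k)-f^*>\ell$. Since $\rho s^q=\beta\Delta=(1-1/\sigma)\ell$, inequality (2.2) gives
$$\langle\zeta_k,y_k-x^*\rangle\ge f(y_k)-f^*-\beta\Delta\ge\frac{f(y_k)-f^*}\sigma>0.$$
Thus $\zeta_k\neq0$, and
$$\frac{(1-\beta)\Delta}{2L}\le\alpha_k\le\frac{\langle\zeta_k,y_k-x^*\rangle}{\|\zeta_k\|}.\tag{4.1}$$
By nonexpansiveness of the projection,
$$\|y_{k+1}-x^*\|^2\le\|y_k-x^*\|^2-\alpha_k^2.$$
The iterates therefore stay in $\mathbb B(x^*;s)$. If the first $T$ of them all had gap above $\ell$, then $\|y_T-x^*\|^2$ would be negative.

*Routine (C).* Put $\kappa:=\min\{\eta,(1-\beta)\Delta/(4L)\}$ and $B:=X\cap\mathbb B(x^*;\kappa)$. Then $B\subseteq K_0$. Assume inductively that $B\subseteq K_k$, and let $\bar y:=\operatorname{proj}_{K_k}(y)$. Since $x^*\in K_k$, we have $\|\bar y-x^*\|\le s$.

Use polar coordinates around $\bar y$ in $\operatorname{aff}X$, which has dimension $m\le n$. We have $\langle w-\bar y,y-\bar y\rangle\le0$ for all $w\in K_k$. Hence, along each ray, the radial density is $t^{m-1}\mathrm e^{-nt^2/(2\eta^2)}$ times a nonincreasing function of $t$. By Chebyshev's integral inequality, its second moment is at most $m\eta^2/n\le\eta^2$. It follows that $\|y_k-\bar y\|\le\eta$, and so $\|y_k-x^*\|\le s+\eta$.

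Now $\rho(s+\eta)^q\le\beta\Delta+(1-\beta)\Delta/4$. If $f(y_k)-f^*>\ell$, then (2.2) yields
$$\langle\zeta_k,y_k-x^*\rangle\ge\frac{(1-\beta)\Delta}4\ge L\kappa.$$
Thus $B\subseteq K_{k+1}$, and the cut is a proper half-space of $\operatorname{aff}X$. By Fact 2.2, it removes at least the fraction $1/\mathrm e$ of the mass.

Suppose that all $T$ gaps exceed $\ell$. Since $K_0\subseteq\mathbb B(x^*;3s)$, inequality (2.1) gives
$$\exp\Big(-\frac{n(s+\eta)^2}{2\eta^2}\Big)\operatorname{vol}B\le\int_{K_T}\phi\le\Big(1-\frac1{\mathrm e}\Big)^T\Big(\frac{3s}\kappa\Big)^n\operatorname{vol}B.$$
Here $(s+\eta)/\eta\le13/(1-\beta)$ and $3s/\kappa\le36(1+Ls/\Delta)/(1-\beta)$. Taking logarithms, we obtain
$$0.45\,T\le n\Big(\frac{90}{(1-\beta)^2}+\log\Big(1+\frac{Ls}\Delta\Big)\Big)\le\frac T3,$$
which is a contradiction. ∎

**Theorem 4.3 (Global convergence of the restarted PSM).** *Let $\delta\in(0,1]$ and $x_0\in X$ be arbitrary. Run Algorithm 1 with either routine, and let $J:=\min\{j:r_j\le\epsilon\}$.*

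*(a) Almost surely, every stage ends and $z_j$ converges to a point of $\mathcal X^*$. The point $z_J$ is an $\epsilon$-solution, and $J\le\lceil2(n+1)p\log(D/\epsilon)\rceil$.*

*(b) We have*
$$\mathbb EN_\epsilon\le11\sqrt n\sum_{j<J}\Gamma(r_j)T_j\le11\sqrt n\,\bar\Gamma J\max_{j<J}T_j,$$
*where, for $j<J$,*
$$T_j\le\begin{cases}1+4(n+1)^2\tau^{-2}\epsilon^{2-2p}&\text{for (P)},\\[1mm]1+270n(n+1)^2+3n\log(1+\tau^{-1}\epsilon^{1-p})&\text{for (C)}.\end{cases}$$

*(c) If $\bar\gamma\le n/(n+1)$, the first $J$ stages are deterministic and $J\le\lceil2p(1-\bar\gamma)^{-1}\log(D/\epsilon)\rceil$. With routine (P),*
$$N_\epsilon\le J+\frac{4\tau^{-2}\epsilon^{2-2p}}{(1-\bar\gamma)^2}\min\Big\{J,\frac2{(1-\delta)(1-\bar\gamma)}\Big\},$$
*where the minimum equals $J$ if $\delta=1$.*

*Proof.* Assume that $d(z_j)\le r_j$, and let $x^*$ be a minimizer nearest to $z_j$. If $s_j=r_j$, then $\|y-x^*\|\le s_j$. Otherwise $\beta_j=n/(n+1)$, and
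$$(r_j/s_j)^n=(\gamma(r_j)/\beta_j)^{n/q}\le\mathrm e\,\Gamma(r_j).$$
By Lemma 4.1 and nonexpansiveness, each trial then satisfies $\|y-x^*\|\le s_j$ with probability at least $1/(11\sqrt n\,\Gamma(r_j))$. By Lemma 4.2, such a trial ends the stage. The expected cost of stage $j$ is therefore at most $11\sqrt n\,\Gamma(r_j)T_j$.

When the stage ends, $f(z_{j+1})-f^*\le\mu r_{j+1}^p$. The HEB gives $d(z_{j+1})\le r_{j+1}$, which closes the induction. Moreover,
$$r_{j+1}\le r_j\exp\big(-\delta(1-\beta_j)/2\big),\qquad1-\beta_j\ge\frac1{n+1}.\tag{4.2}$$
This gives the bound on $J$. It also shows that $\sum_j\|z_{j+1}-z_j\|\le3\sum_jr_j<\infty$, so $z_j$ converges to a point of the closed set $\mathcal X^*$. This proves (a).

For $j<J$, we have $r_j\in(\epsilon,D]$ and $Ls_j/\Delta_j\le\tau^{-1}r_j^{1-p}\le\tau^{-1}\epsilon^{1-p}$. This proves (b).

In (c), every stage $j<J$ has $s_j=r_j$ and $\beta_j\le\bar\gamma$, so it needs a single trial. By (4.2),
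$$r_j^{2-2p}\le\epsilon^{2-2p}\exp\big(-(1-\delta)(1-\bar\gamma)(J-1-j)\big).$$
Summing $T_j\le1+4(1-\bar\gamma)^{-2}\tau^{-2}r_j^{2-2p}$ over $j<J$ completes the proof. ∎

**Corollary 4.4 (The local rates hold globally).** *Let $\delta>1/(1+\nu)$, and use routine (P). From every $x_0\in X$, we have $\mathbb EN_\epsilon=O(\epsilon^{-2(1-\delta)/\delta})$ if $\delta<1$, and $\mathbb EN_\epsilon=O(\log(1/\epsilon))$ if $\delta=1$. If $D<R$, the constants do not depend on $n$.*

*Proof.* Only finitely many stages have $\gamma(r_j)>1/2$, and their expected cost does not depend on $\epsilon$. Theorem 4.3(c) applies to the remaining stages. Now let $D<R$, so that $\bar\gamma=\gamma(D)<1$. Then either (c) applies from the start, or $n<1/(1-\bar\gamma)$. ∎

**Remark 4.5.** Routine (P) uses the subgradient bound only on $\{x\in X:d(x)\le D\}$. Under (1.4), the constant $L$ of [18] is therefore sufficient.

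Algorithm 1 can also be run without $f^*$. The constant step-size $\alpha_k=(1-\beta)\Delta/(2L)$ satisfies (4.1), and routine (C) does not use $f^*$. Fix $\xi\in(0,1)$, and run $\lceil11\sqrt n\,\Gamma(r_j)\log((j+1)(j+2)/\xi)\rceil$ complete trials in stage $j$. Let $z_{j+1}$ be the best queried point in $\mathbb B(z_j;3r_j)$. By a union bound, all stages succeed with probability at least $1-\xi$.

### 4.2 Linear convergence with stored cuts

Let $\delta\ge1/(1+\nu)$. Then $p\le q\le2$, and $\gamma$ is nondecreasing. Routine (C) discards its cuts after each trial, so its cost per stage grows like $\log(1/r_j)$. We now keep only those cuts that are deep enough to be valid at all later stages. Set
$$r_j:=2^{-j}D,\qquad\ell_j:=\mu r_{j+1}^p,\qquad b_j:=2\rho(6r_j)^q.$$

**Algorithm 2 (Subgradient method with stored cuts).** Set $j=0$, $z_0=x_0$, and $P=X$. Repeat the following round.

1. Let $K=P\cap\mathbb B(z_j;2r_j)$, and query the centroid $x$ of $K$.
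2. If $\ell_j<f(x)-f^*<b_j$, replace $x$ by a uniform random point of $K$ and query it.
3. If $f(x)-f^*\le\ell_j$, set $z_{j+1}=x$ and increase $j$. Otherwise, if $f(x)-f^*\ge b_j$, replace $P$ by $\{w\in P:\langle\zeta,w-x\rangle\le0\}$, where $\zeta\in\partial f(x)$.

**Theorem 4.6 (Global linear convergence).** *Let $\delta\ge1/(1+\nu)$, let $x_0\in X$ be arbitrary, and put*
$$\Lambda:=\log(2D/\epsilon)+\log(1+\tau^{-1}\epsilon^{1-p}).$$
*Almost surely, the iterates of Algorithm 2 converge to some $z_\infty\in\mathcal X^*$, with $\|z_j-z_\infty\|\le4r_j$. For $J:=\lceil\log_2(D/\epsilon)\rceil$, the point $z_J$ is an $\epsilon$-solution, and the following assertions hold.*

*(a) If $\gamma(D)\le1/288$, the algorithm is deterministic and $N_\epsilon\le15n\Lambda$.*

*(b) If $\gamma(D)>1/288$, then $\mathbb EN_\epsilon\le72n(2304\gamma(D))^n\Lambda$.*

*(c) If $\delta>1/(1+\nu)$, then $\mathbb EN_\epsilon\le N_0+15n\Lambda$, where $N_0$ does not depend on $\epsilon$. In particular, $\mathbb EN_\epsilon\le30n\log(1/\epsilon)+O(1)$ as $\epsilon\to0$.*

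*Proof.* The HEB gives $d(z_j)\le r_j$, and by construction $\|z_{j+1}-z_j\|\le2r_j$. Once we know that all stages end, these two facts give the assertions on $z_\infty$ and $z_J$. Let $x_j^*$ be a minimizer nearest to $z_j$.

*Step 1: stored cuts remain valid.* Consider a cut made at a point $x$ in stage $i\le j$. Then
$$\|x-x_j^*\|\le2r_i+(4r_i-4r_j)+r_j\le6r_i.$$
Since $f(x)-f^*\ge b_i$ and $f(x)-f^*>\ell_i$, inequality (2.2) yields
$$\langle\zeta,x-x_j^*\rangle\ge\frac{f(x)-f^*}2>\frac{\ell_j}2.$$
Also $d(x)\le3D$, so $\|\zeta\|\le L$. Thus, throughout stage $j$,
$$X\cap\mathbb B(x_j^*;\kappa_j)\subseteq K,\qquad\kappa_j:=\min\{r_j,\ell_j/(2L)\}.\tag{4.3}$$

*Step 2: a volume budget.* When stage $j$ ends, the new set $K$ lies in $P\cap\mathbb B(x_j^*;4r_j)$. The old set $K$ contains $P\cap\mathbb B(x_j^*;r_j)$. By (2.1), the volume grows by a factor of at most $4^n$.

The initial set $K$ lies in $\mathbb B(x_j^*;6D)$ for every $j$. By (4.3) and (2.1), the volume of $K$ in stage $j$ is at least $(\kappa_j/(6D))^n$ times its initial volume.

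Since $r_{J-1}>\epsilon$, we have $\kappa_{J-1}\ge\min\{\epsilon,\mu\epsilon^p/(8L)\}$. Hence the cuts of the first $J$ stages decrease $\log\operatorname{vol}K$ by a total of at most
$$n(J-1)\log4+n\log(6D/\kappa_{J-1})\le6n\Lambda.\tag{4.4}$$
Note also that $J\le1.45\Lambda$.

*Step 3: proof of (a).* If $\gamma(r_j)\le1/288$, then $b_j\le72\gamma(r_j)\mu r_j^p\le\ell_j$, and no random point is drawn. Each round makes one call, and it either ends the stage or cuts through the centroid. By Fact 2.2, such a cut decreases $\log\operatorname{vol}K$ by more than $0.458$. By (4.4), the first $J$ stages contain at most $J+6n\Lambda/0.458\le15n\Lambda$ rounds of these two kinds.

*Step 4: proof of (b).* Call a round *productive* if it ends the stage or removes at least the fraction $2^{-n}/\mathrm e$ of $K$. By (4.4), there are at most $J+6\mathrm e\,2^nn\Lambda\le18n2^n\Lambda$ productive rounds. A round with no random point is always productive.

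Consider a round with a random point, so that $b_j>\ell_j$. Let $c$ be the centroid of $K$, and define
$$K':=\tfrac12(c+K),\qquad S:=\{w\in K':f(w)-f^*<b_j\}.$$
A cut at a point $\frac12(c+w)\in K'$ removes the set $\frac12(w+K^+)$, where $K^+:=\{w'\in K:\langle\zeta,w'-c\rangle>0\}$. By Fact 2.2, such a cut is productive. Therefore, if $\operatorname{vol}S\le\frac12\operatorname{vol}K'$, the round is productive with probability at least $2^{-n-1}$.

Suppose instead that $\operatorname{vol}S>\frac12\operatorname{vol}K'$. Put $t:=\ell_j/(2b_j)$, so that $1/(576\gamma(D))\le t<1/2$. For $w\in S$, paraconvexity gives
$$f\big(tw+(1-t)x_j^*\big)-f^*\le tb_j+\rho t(3r_j)^q\le\ell_j.$$
These points lie in $K$ and occupy at least the fraction $\frac12(t/2)^n$ of its volume. Drawing one of them ends the stage.

In every case, the round is productive with conditional probability at least $\frac12(1152\gamma(D))^{-n}$. Each round makes at most two calls, which proves (b). In particular, all stages end almost surely.

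*Step 5: proof of (c).* Only finitely many stages have $\gamma(r_j)>1/288$. By (b), their expected cost $N_0$ is finite. Step 3 bounds the cost of all other stages. Finally, $\Lambda=p\log(1/\epsilon)+O(1)$ and $p\le2$. ∎

## 5 Application to the oracle complexity of paraconvex optimization

We now allow an arbitrary *local oracle*, whose answer at $x$ is the same for any two functions that agree near $x$. For example, it may return the whole subdifferential. A method may be randomized and may know $f^*$ and all the constants of $\mathcal F_n$.

**Theorem 5.1 (Lower bounds).** *Let $r\le D$ and $\gamma(r)>1$. Consider a method that makes at most $N$ calls to a local oracle and returns $\hat x$.*

*(a) If $n\ge2$, there is $f\in\mathcal F_n$ for which*
$$\Pr\big(f(\hat x)-f^*<\mu r^p\big)\le(N+1)\,\gamma(r)^{-(n-1)/(3p+q)}.$$

*(b) Under (H1), (H2), or (H3), there is $f\in\mathcal F_n$ for which*
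$$\Pr\big(f(\hat x)-f^*<\mu r^p\big)\le\frac{(N+1)\theta_n}{\Gamma(r)}.$$
*For each $b>0$, there is also $f\in\mathcal F_n$ for which*
$$\Pr\big(d(\hat x)\le b\big)\le\theta_n\Big(\frac N{\Gamma(r)}+\Big(\frac br\Big)^n\Big).$$

*Proof.* For (a), take $f_0$ and the random function $f$ from Proposition 3.2. For (b), take $f_0\equiv\mu r^p$ and $f$ from Proposition 3.4. In the latter case, $f=f_0$ near any fixed point, except with probability at most $\theta_n(s/r)^n=\theta_n/\Gamma(r)$.

Fix the random seed of the method, and run it on $f_0$. The queries and the output of this run do not depend on $f$. If $f=f_0$ near every query, then by induction the run on $f$ is identical. If the two functions also agree at the output, then $f(\hat x)\ge\mu r^p$.

A union bound over the $N+1$ points gives both estimates for function values, on average over $f$ and the seed. For the distance estimate, apply (3.2) to the output instead. Each averaged bound holds for at least one realization of $f$. ∎

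Let $\mathcal C_n(\epsilon)$ be the least number of oracle calls with which some method finds an $\epsilon$-solution with probability at least $1/2$ for every $f\in\mathcal F_n$.

**Corollary 5.2 (Complexity of paraconvex optimization).** *Fix $\nu,\rho,\delta,\mu,D,L$.*

*(a) Fix $n$, and let $\epsilon\to0$. If $\delta\ge1/(1+\nu)$, then $\mathcal C_n(\epsilon)=O(\log(1/\epsilon))$. If $\delta<1/(1+\nu)$, there are constants $c,C>0$ such that*
$$c\,\epsilon^{-n(p/q-1)}\le\mathcal C_n(\epsilon)\le C\,\epsilon^{-n(p/q-1)}\log(1/\epsilon).$$

*(b) Fix $\epsilon$, and let $n\to\infty$. Then $\mathcal C_n(\epsilon)$ is bounded if $\bar\gamma<1$, and it is $O(n^{7/2})$ if $\bar\gamma=1$. If $\bar\gamma>1$, then*
$$\frac{\log\bar\gamma}{3p+q}\le\liminf_{n\to\infty}\frac{\log\mathcal C_n(\epsilon)}n\le\limsup_{n\to\infty}\frac{\log\mathcal C_n(\epsilon)}n\le\frac{\log\bar\gamma}q.$$

*(c) Fix $\epsilon$. Suppose that one of the following holds:*

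- *$\bar\gamma>(5/\nu)^{1+\nu}$;*
- *$\nu=1$, $\delta\le1/2$, and $\bar\gamma>1$;*
- *$\nu=1$, $\delta>1/2$, and $D>2R$.*

*Then there are constants $c,C>0$ such that, for all large $n$,*
$$\frac{c\,\bar\gamma^{\,n/(1+\nu)}}{n\log n}\le\mathcal C_n(\epsilon)\le Cn^{7/2}\,\bar\gamma^{\,n/(1+\nu)}.$$
*The upper bound is attained by the restarted Scaled Polyak method.*

*Proof.* By Markov's inequality, $\mathcal C_n(\epsilon)$ is at most twice any uniform bound on $\mathbb EN_\epsilon$. The upper bounds in (b) and (c) thus follow from Theorem 4.3 with routine (P). The first bound in (a) follows from Theorem 4.6.

Suppose that $p>q$. For all large $j$, Algorithm 1 has $\beta_j=n/(n+1)$, and so $\Gamma(r_j)$ grows geometrically. Hence
$$\sum_{j<J}\Gamma(r_j)=O(\Gamma(\epsilon))=O(\epsilon^{-n(p/q-1)}).$$
Theorem 4.3(b) with routine (C) now gives the second upper bound in (a).

For the lower bounds, note that an $\epsilon$-solution satisfies $f(x)-f^*<\mu r^p$ for every $r\in(\epsilon,D]$. Apply Theorem 5.1 with $r=D$ if $\bar\gamma=\gamma(D)$, and with $r\downarrow\epsilon$ otherwise. Theorem 5.1(a) gives the lower bound in (b). In (a), condition (H1) holds for small $\epsilon$. In the three cases of (c), conditions (H1), (H2), and (H3) hold, respectively, for large $n$. Theorem 5.1(b) then gives $\mathcal C_n(\epsilon)+1\ge\bar\Gamma/(2\theta_n)$. ∎

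The lower bound in (a) persists if the method only has to achieve $d(\hat x)\le\epsilon$. To see this, take $b=\epsilon$ and $r=(4\theta_n)^{1/n}\epsilon$ in Theorem 5.1(b).

## 6 Concluding remarks

Neither condition in (1.4) is needed for convergence to a global minimizer, but each marks a change in complexity. The order $\delta=1/(1+\nu)$ separates linear from polynomial convergence. The radius $R$ separates polynomial from exponential dependence on the dimension. Consequently, an efficient procedure for reaching the tube, such as the spectral initialization suggested in [18], must use structure beyond paraconvexity and the HEB.

Our results have the following limitations. The algorithms use the constants $\nu,\rho,\delta,\mu$, and Algorithm 1 also uses $L$, whereas the local Polyak method of [18] needs only $f^*$ and its scaling parameter. For routine (C) and Algorithm 2, we count oracle calls and not the arithmetic needed to compute barycenters or draw samples. The linear rate depends on $n$, unlike the sublinear rate of [18]. Two gaps also remain open: the logarithm in Corollary 5.2(a), and the exact exponential rate for the values $\bar\gamma>1$ not covered by Corollary 5.2(c).
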